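# Learning State Aggregation with Nearly Collinear Meta-States: Minimax Rates across a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, Ke and Wang estimate the disaggregation distributions of a $p$-state Markov chain from $n$ transitions with error $\widetilde O\big((1+p/\sqrt n)\sqrt{p/n}\big)$. We determine when the factor $1+p/\sqrt n$ can be removed. Let $\beta$ measure how far these distributions are from collinear, and put $\lambda=n\beta/p$. If $\lambda\le 1-\epsilon$, the factor is unavoidable for every estimator. If $\lambda\ge1+\epsilon$, it disappears entirely. One percent more data can therefore reduce the minimax error by a power of $p$.

For anchor states we also resolve the transition itself. The smallest separation that permits exact recovery is of order $\sqrt{p\log p/(n\min\{q,1\})}$, where $q>0$ solves $q^2=(\lambda-1)q+n/p^2$. We prove this for every $\lambda$ when $n\ge p^{1.99}$, and outside a vanishing window around $\lambda=1$ otherwise.

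## 1 Introduction

Soft state aggregation describes a large Markov chain through a few latent meta-states. Duan, Ke and Wang [1] made this model identifiable by giving each meta-state an *anchor state*, and they analyzed a spectral estimator. For bounded rank and mixing time, they estimate the disaggregation distributions with error
$$\widetilde O\Big(\big(1+p/\sqrt n\big)\sqrt{p/n}\Big).\tag{1}$$
They also recover the anchors from $\widetilde O(\delta^{-2}p^{3/2})$ transitions, where $\delta$ separates the anchors from the other states. The transition matrix itself needs only $\widetilde O(p)$ transitions [2]. Is the exponent $3/2$ ever a real obstacle?

The answer depends on one hypothesis of [1]: that the disaggregation distributions are well conditioned. Identifiability does not need this hypothesis. It fails when two meta-states differ noticeably only at a few signature states, which is a natural situation for an anchor model.

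**Our contributions.**

1. Without that hypothesis, we show that (1) is the minimax rate, with logarithmic factor exactly $\sqrt{\log p}$. With it, the rate is $\sqrt{p\log p/n}$.
2. For intermediate conditioning, we show that the rate switches between these two values at a threshold whose constant we identify.
3. For anchor recovery, we obtain matching bounds as the threshold is approached. A third rate, $p\sqrt{\log p}/n^{3/4}$, appears at the critical point. Our estimator attains it by using polynomially many singular vectors from inside the noise spectrum.

**Connection to literature.** The closest upper bounds are in [3,4]. Stojanovic, Jedra and Proutiere [3] prove row-wise singular vector bounds for Markov data. Their sample size is nearly linear in $p$ and polynomial in the condition number. Ke and Wang [4] remove a factor analogous to $1+p/\sqrt n$ for topic models. The well-conditioned rate is thus expected, up to logarithms. For collinear topics, the bound of [4] reads $\sqrt{p/(n\beta^2)}$ in our notation, up to logarithms, and is conjectured there to be optimal. Theorem 1 disproves the Markov analogue of that conjecture.

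Several tools are borrowed. The threshold is of Baik–Ben Arous–Péché type [5]. Finding anchors from co-occurrences goes back to [6], and our vertex criterion adapts the one in the appendix of [1]. Our information recursion is inspired by information percolation [7,8]. It uses a known relation between relative entropy and estimation in Poisson channels [9]. Hiding one signal among many decoys is a standard device in sparse detection [10].

## 2 Soft State Aggregation with Nearly Collinear Meta-States

We observe a stationary chain $X_0,\dots,X_n$ on $[p]$ with transition matrix $P=UV^\top$ and stationary law $\pi$. The rows of $U\in\mathbb R^{p\times r}$ and the columns of $V\in\mathbb R^{p\times r}$ are probability vectors. State $j$ is an anchor of meta-state $k$ if $V_{jk}$ is the only nonzero entry in its row.

It helps to reverse time. Put
$$\nu=U^\top\pi,\qquad z_j(k)=\frac{\nu_kV_{jk}}{\pi_j},\qquad A_{ik}=\frac{\pi_iU_{ik}}{\nu_k},\qquad Q_{ij}=\frac{\pi_iP_{ij}}{\pi_j}.\tag{2}$$
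The predecessor of $j$ has law $Q_j=Az_j$. Each $z_j$ is a probability vector, and $z_j=e_k$ exactly when $j$ is an anchor of $k$. As in [1], the *gap* is the minimum of $1-\max_kz_j(k)$ over non-anchor states. We set it to $1$ if there are none.

Fix $r\ge3$, constants $0<c_1<1<C_1$, and a sufficiently small $c_2=c_2(r)>0$. We assume:

- **(A)** Every meta-state has an anchor.
- **(B)** $c_1/p\le\pi_j\le C_1/p$ for all $j$.
- **(C)** $\lambda_{\min}(U^\top U)\ge c_2p/r$.
- **(D)** The mixing time $\tau_*=\min\{k:\max_i\|(P^k)_{i\cdot}-\pi\|_1\le1/2\}$ is at most $p$.

With $D=\mathrm{diag}(\pi)$, define
$$\beta(P)=p\,\pi_{\min}\,\sigma_r(D^{1/2}PD^{-1/2})^2 .$$
Let $\mathcal M(\beta)$ consist of the chains satisfying (A)–(D) and $\beta(P)\ge\beta$. All singular values of $U$ are of order $\sqrt p$, so $\beta(P)\asymp p\,\lambda_{\min}(V^\top V)$. The setting of [1] is therefore $\beta\asymp1$, while $\mathcal M(0)$ has no conditioning requirement on $V$.

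Throughout, we write
$$N=\frac np,\quad \mu=\frac n{p^2},\quad\lambda=N\beta,\quad\zeta=\sqrt{\frac{\log p}N},\quad t=\sqrt{(\lambda-1)^2+4\mu},$$
$$q=\frac{\lambda-1+t}2,\qquad\bar q=\min\{q,1\},\qquad\varepsilon=\min\{1,\zeta/\sqrt{\bar q}\}.$$
These satisfy
$$q-\mu/q=\lambda-1,\qquad q+\mu/q=t.\tag{3}$$

**Remark** *(Fixed $r$).* Conditions (a), (c) and (e) of [1] already force $r=O(1)$. Under (a) and (c), the rows of $V$ sum to $O(r/p)$. The entries of $U^\top PV=U^\top UV^\top V$ then sum to $O(r)$, while its diagonal entries are at least $c_2^2$. Condition (e) requires all $r^2$ entries to be comparable.

## 3 A Spectrally Filtered State Aggregation Algorithm

*Insight 1: Weak features suffice.* Suppose we have features whose squared correlation with the column space of $A$ is $\bar q$. Averaging them over the predecessors of $j$ locates $z_j$ to accuracy $\zeta/\sqrt{\bar q}$.

*Insight 2: There are two sources of features.* For $\lambda>1$, the leading singular vectors have squared correlation about $\min\{\lambda-1,1\}$. For any $\lambda$, the predecessor histograms of the anchors have squared correlation about $\min\{\mu,1\}$.

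*Insight 3: Near the threshold, the two sources reinforce each other.* The top $O(pt^3)$ singular vectors carry a fraction $t$ of the signal but only a fraction $t^3$ of a histogram's noise. Filtering the histograms through them raises $\mu$ to $\mu/t$.

We use the smooth cutoff $\psi_{a,\eta}(y)=\mathbb P(|y+\eta\mathsf C|>a)$, where $\mathsf C$ is standard Cauchy.

**Algorithm 1.** *Input:* the trajectory, $r$, $\beta$ and $\delta$. Put $\rho=\sqrt\zeta$ and $n_1=(1-3\rho)n$.

1. **Form independent counts.** Read the trajectory backwards. Let $\tilde\pi$ be the empirical law of the first $\lceil\rho n\rceil$ states, and let $\tilde D=\mathrm{diag}(\tilde\pi)$. From the remaining predecessors of each $j$, take two consecutive batches of independent Poisson sizes, with means $\rho n\tilde\pi_j$ and $n_1\tilde\pi_j$. Their histograms are the $j$th columns of $Y^0$ and $Y$.

2. **Equalize the noise.** Put $\hat\varsigma_{ij}=(1-\rho)\tilde\pi_{\min}Y^0_{ij}/(\rho n\tilde\pi_i\tilde\pi_j)$, $d_i=1-\sum_j\hat\varsigma_{ij}$ and $d'_j=1-\sum_i\hat\varsigma_{ij}$. With independent fair signs, set
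$$S_{ij}=Y_{ij}\sqrt{\frac{(1-\rho)\tilde\pi_{\min}}{n_1\tilde\pi_i\tilde\pi_j}}\ \pm\ \sqrt{\frac{d_id'_j}{\sum_ld_l}} .$$

3. **Build features.** Split $Y=Y'+Y''$ by fair thinning. Put $\phi_j'=2\tilde D^{-1/2}Y'_j/(n_1\tilde\pi_j)$, and define $\phi_j''$ likewise. For each set $I$ of at most $2r+1$ states, let $S_I$ be $S$ without the columns in $I$. Let $K_I=\psi_{2-t^2,\,t^4}\big((S_IS_I^\top)^{1/2}\big)$. Take orthonormal bases of
   - the leading $r$-dimensional left singular space of $S_I$;
   - $\mathrm{span}\{\phi'_l:l\in J\}$ and $\mathrm{span}\{K_I\phi'_l:l\in J\}$, for each $r$-subset $J\subseteq I$.

   Set all coordinates of magnitude above $1/(\zeta\sqrt p)$ to zero. The resulting vectors form $\mathcal F_I$.

4. **Find the vertices.** Choose states $j_1,\dots,j_r$ and probability vectors $\hat z_j$ minimizing
$$\max_j\ \max_{I\supseteq\{j,j_1,\dots,j_r\}}\ \max_{f\in\mathcal F_I}\Big|\Big\langle f,\ \phi''_j-\sum_k\hat z_j(k)\phi''_{j_k}\Big\rangle\Big| .$$

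*Output:* the anchor set $\{j:\max_k\hat z_j(k)>1-\delta/2\}$, and the distributions $\hat V_{jk}\propto\hat\pi_j\hat z_j(k)$. Here $\hat\pi$ is the empirical law of the whole trajectory. If a step cannot be carried out, the output is arbitrary.

Step 4 is one linear program per candidate tuple. The running time is polynomial, with an exponent depending on $r$.

## 4 Main Statistical Results

We assume that $p$ is sufficiently large and that $0\le\beta\le1/(640r^4)$. Constants depend only on $r,c_1,C_1,c_2$, unless stated otherwise.

### 4.1 Minimax rates for disaggregation distributions

The loss is $r^{-1}\sum_k\|\hat V_k-V_k\|_1$, minimized over relabelings. Let $R_V$ be the infimum of the losses that an estimator can guarantee with probability $3/4$ throughout $\mathcal M(\beta)$.

**Theorem 1** (Sharp threshold for estimating $V$). *Fix $\epsilon>0$. With constants that also depend on $\epsilon$,*
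$$R_V\asymp\begin{cases}\min\Big\{1,\ \Big(1+\dfrac p{\sqrt n}\Big)\sqrt{\dfrac{p\log p}n}\Big\},&n\beta\le(1-\epsilon)p,\\[3mm]\min\Big\{1,\ \sqrt{\dfrac{p\log p}n}\Big\},&n\beta\ge(1+\epsilon)p.\end{cases}$$

For example, take $\beta=p^{-1/2}$. The minimax error is of constant order at $n=0.99p^{3/2}$, and of order $p^{-1/4}\sqrt{\log p}$ at $n=1.01p^{3/2}$.

### 4.2 Exact recovery of anchor states

Let $R_A$ be the infimum of the $\delta$ for which some estimator recovers the anchor set, with probability $3/4$, on every chain in $\mathcal M(\beta)$ with gap at least $\delta$.

**Theorem 2** (Anchor recovery through the transition). *If $t\ge(p\log p/n)^{1/140}$, then $R_A\asymp\varepsilon$. The lower bound needs only $t\ge C\sqrt{p\log p/n}$.*

The constants are uniform as $\lambda\to1$. When $n\ge p^{1.99}$, the hypothesis holds for every $\lambda$, including $\lambda=1$. For $n\le p^2$, the rate has three regimes, each capped at $1$:

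| Regime | Order of $\varepsilon$ |
|---|---|
| $\lambda\le1-\sqrt n/p$ | $\sqrt{1-\lambda}\;p^{3/2}\sqrt{\log p}\,/\,n$ |
| $\lvert\lambda-1\rvert\le\sqrt n/p$ | $p\sqrt{\log p}\,/\,n^{3/4}$ |
| $\lambda\ge1+\sqrt n/p$ | $\sqrt{p\log p/(n\min\{\lambda-1,1\})}$ |

We now compare with the sample size $\widetilde O(\delta^{-2}p^{3/2})$ in [1]. For small $\delta$, the optimal sample size is of order $\delta^{-2}p\log p$ when $\beta\asymp1$. With no conditioning requirement on $V$, it is of order
$$\delta^{-2}p\log p+\delta^{-1}p^{3/2}\sqrt{\log p}.$$
Our hard instances have mixing time $1$. They satisfy all the conditions of [1] except the eigenvalue bound on $V^\top V$, and they satisfy that one too when $\beta\asymp1$.

Some questions remain open. The upper bound does not cover $t<(p\log p/n)^{1/140}$, and we have not optimized this exponent. Our bounds for $V$ need not match as $\lambda\to1$. We do not treat $r=2$ or the estimation of $U$.

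# Appendices

## A Preliminaries

**Notations.** "With high probability" means with probability $1-o(1)$ as $p\to\infty$, uniformly over the class.

Conditions (B) and (C) give $\nu_k\ge(c_1/p)\sum_iU_{ik}^2\ge c$. Hence all entries of $A,V,P,Q$ are at most $C/p$, and $\sigma_r(A)\ge c/\sqrt p$.

**Cited inequalities.** Besides the inequalities of Bernstein and Freedman, we use the following.

- **(T1)** [11, Chapter 15] Let $F$ be a function of independent variables. Let $F^{(l)}$ result from resampling the $l$th variable, and let $\mathbb E'$ average over the resampling. For $m\ge2$,
$$\|F-\mathbb EF\|_{L^m}\le C\sqrt m\,\Big\|\Big(\sum_l\mathbb E'|F-F^{(l)}|^2\Big)^{1/2}\Big\|_{L^m}.$$
- **(T2)** [11, Chapter 6] Consider a convex 1-Lipschitz function of independent variables, each confined to an interval of length $b$. It exceeds its mean by $Cb\sqrt x$ with probability at most $e^{-x}$.
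- **(T3)** [12, Section 2] Let $H$ be symmetric of order $d$, with independent centered entries. Suppose $\sum_b\mathbb EH_{ab}^2\le1$, $\mathbb EH_{ab}^2\le\kappa/d$ and $|H_{ab}|\le1/L$, where $\kappa\ge1$ and $2\le L\le d^{1/13}\kappa^{-1/12}$. Then $\|H\|\le2+C\sqrt{\log d}/L$ with probability at least $1-2/d$.

**Lemma A.1.** *On a segment of length $\ell\ge p\log p$, with high probability every state $j$ has empirical frequency $\pi_j\big(1+O(\sqrt{p\log p/\ell})\big)$.*

*Proof.* The martingale differences $\mathbf 1\{X_s=j\}-P_{X_{s-1}j}$ have conditional variance at most $C/p$. By Freedman's inequality, their averages are $O(\sqrt{\log p/(p\ell)})$ for all $j$.

The average of $P_{X_{s-1}j}$ is $\sum_kV_{jk}\bar U_k$, where $\bar U_k$ is the average of $U_{X_{s-1}k}$. Covariances at lag $u$ are $O(2^{-\lfloor u/\tau_*\rfloor})$, so $\mathrm{Var}(\bar U_k)\le Cp/\ell$. Apply Chebyshev's inequality to these $r$ averages. ∎

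## B Proof of Spectral Bounds

In Appendices B and C we assume $t\ge\zeta^{1/70}=\rho^{1/35}$. We also assume that $\varepsilon$, and hence $\rho$, is below a small constant. Otherwise the upper bounds are trivial.

### B.1 Reduction to Independent Entries

By Lemma A.1, $\tilde\pi_j/\pi_j=1+O(\rho^{3/2})$ with high probability. Generate the rest of the reversed chain from independent infinite lists of draws from the laws $Q_j$, and define the batches from these lists. Given $\tilde\pi$, all entries of $Y^0,Y',Y''$ are then independent Poisson variables.

With high probability, the batches use $(1-2\rho+O(\rho^{3/2}))n\pi_j$ draws from list $j$, and the trajectory reveals $(1-\rho+O(\rho^2))n\pi_j$ of them. So all batches are observed.

The first summand of $S_{ij}$ has variance $(1-\rho)\tilde\pi_{\min}Q_{ij}/\tilde\pi_i$. The column sums of these variances are at most $1-\rho$. The row sums are at most
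$$(1-\rho)\sum_jQ_{ij}\tilde\pi_j/\tilde\pi_i=1-\rho+O(\rho^{3/2}).$$
By Bernstein's inequality, $\hat\varsigma$ estimates all these sums within $O(\rho^{3/2})$. Hence $d_i,d_j'\in[\rho/2,1]$.

From now on we condition on $\tilde\pi$ and $Y^0$. Write $S=M+W$ with $M=\mathbb ES$. Since $\sum_id_i=\sum_jd_j'$, every row and column of $W$ has total variance $1+O(\rho)$. Each entry has variance at most $C/(\rho p)$. The mean is
$$M=\sqrt{(1-\rho)n_1\tilde\pi_{\min}}\;\tilde D^{-1/2}Q\tilde D^{1/2}.$$

Its column space $\mathcal L$ is that of $\tilde A=\tilde D^{-1/2}A$. The matrix $\tilde A$ has singular values of order one and entries $O(p^{-1/2})$. So unit vectors in $\mathcal L$ also have entries $O(p^{-1/2})$.

Each column of $M$ has squared norm $O(\mu)$, and $D^{-1/2}QD^{1/2}=D^{1/2}PD^{-1/2}$. Deleting the columns in $I$ therefore leaves
$$\sigma_r(M_I)^2\ge(1-C\rho)\lambda-C\mu.\tag{4}$$

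For the rest of Appendix B assume $\mu\le1$, so that $\rho\ge p^{-1/4}$. Truncate the counts at $B=20$ if $N\le p^{3/4}$, and at $B=C\log p$ otherwise. With probability $1-O(p^{-3})$, no count changes. Means and variances change by $O(p^{-5})$, which is negligible in all estimates below.

Since $B\rho\le C$, we may thus take $W$ to be centered with $|W_{ij}|\le C\rho/\sqrt{\log p}$. Apply (T3) to its rescaled symmetric dilation, with $\kappa=Cp^{1/4}$ and $L=\min\{c\sqrt{\log p}/\rho,\ p^{1/19}\}$. With high probability,
$$\|W\|\le2+C\rho^{1/5}.\tag{5}$$

### B.2 A Resolvent Estimate

Let $H$ be the symmetric dilation of $W_I$, and let $\varsigma_{ab}=\mathbb EH_{ab}^2$. For $w=x+\mathrm i\eta$, put $G=(w-H)^{-1}$. Define $g$ by $g+1/g=w$ and $|g|<1$. The next proof uses the classical cumulant expansion [13].

**Lemma B.1.** *For $|x|\le3$, $\rho^{1/7}\le\eta\le10$ and deterministic real unit vectors $u,v$,*
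$$\|u^\top Gv-g\,u^\top v\|_{L^{\log p}}\le C\rho\eta^{-5}.$$

*Proof.* Write $u'=Gu$ and $v'=Gv$. Both have norm at most $1/\eta$.

*Fluctuations.* Change $H_{ab}=H_{ba}$ by $y$. The second-order resolvent identity shows that $u^\top Gv$ changes by at most
$$|y|\big(|u'_av'_b|+|u'_bv'_a|\big)+y^2\eta^{-2}\big(|u'_a|+|u'_b|\big).$$
The sum in (T1) is therefore at most $C(\rho^2/\log p)\,\eta^{-6}(1+\max_a\sum_bH_{ab}^2)$. By Bernstein's inequality, the last factor has bounded $L^{\log p}$ norm. Hence
$$\|u^\top(G-\mathbb EG)v\|_{L^{\log p}}\le C\rho\eta^{-3}.\tag{6}$$

*Mean.* We use $wG=\mathrm{Id}+HG$. Taylor expansion in $H_{ab}$ gives
$$\mathbb E[H_{ab}v'_b]=\varsigma_{ab}\,\mathbb E[G_{bb}v'_a+G_{ab}v'_b]+O\big(\rho\,\varsigma_{ab}\,\eta^{-2}\,\mathbb E(|v'_a|+|v'_b|)\big).$$
Here we used that changing $H_{ab}$ multiplies $|v_a'|+|v_b'|$ by at most $1+C\rho/\eta$.

Multiply by $u_a$ and sum over $a,b$. The remainders total $O(\rho\eta^{-3})$, because $\|\varsigma\|\le2$. The terms containing $G_{ab}$ total $O(\rho\eta^{-2})$, because the symmetric matrix $(\varsigma_{ab}|G_{ab}|)$ has row sums $O(\rho/\eta)$. By (6), replacing $\sum_b\varsigma_{ab}G_{bb}$ by its mean $m_a$ costs $O(\rho\eta^{-4})$. Thus
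$$\|(w-\mathrm{diag}(m))\,\mathbb EG-\mathrm{Id}\|\le C\rho\eta^{-4}.\tag{7}$$

*Stability.* Let $\Upsilon=\max_a|\mathbb EG_{aa}-g|$. Then $|m_a-g|\le\Upsilon+C\rho/\eta$, and the diagonal of (7) gives
$$(1-|g|^2)\Upsilon\le\Upsilon^2+C\rho\eta^{-4}.$$
We have $1-|g|^2\ge c\eta$ and $\rho\ll\eta^6$. So $\Upsilon$ cannot equal $(1-|g|^2)/2$. It is smaller than this value at $\eta=10$, and by continuity it is smaller throughout. Hence $\Upsilon\le C\rho\eta^{-5}$. Substituting in (7) gives $\|\mathbb EG-g\,\mathrm{Id}\|\le C\rho\eta^{-5}$. Combine this with (6). ∎

### B.3 Signal Mass near the Spectral Edge

**Lemma B.2.** *Let $\rho^{1/35}/100\le s\le1/100$. With high probability, the following hold for all $|I|\le2r+1$ and all unit $u\in\mathcal L$.*

*(i) If $\sigma_r(M_I)\ge1+s$, the projection of $u$ on the top $r$ left singular vectors of $S_I$ has squared norm at least $cs$.*

*(ii) If $\sigma_r(M_I)\ge1-s$, then $K=\psi_{2-s^2,s^4}((S_IS_I^\top)^{1/2})$ satisfies*
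$$u^\top Ku\ge cs,\qquad\mathrm{tr}\,K\le Cps^3,\qquad\|Ku\|_\infty\le C\rho^{1/5}.$$

*Proof.* Take $\eta=s^4$, so that $\rho\eta^{-7}\le C\rho^{1/5}\ll s^3$. Write the dilation of $S_I$ as $\mathcal S=H+E\Theta E^\top$. Here $E$ has $2r$ orthonormal columns, and $\Theta=\mathrm{diag}(\pm\theta_k)$ lists the singular values of $M_I$ with both signs.

By Markov's inequality, the bound of Lemma B.1 holds outside an event of probability $p^{-C'}$, for any fixed $C'$. Take a union bound over $I$, over pairs of coordinate vectors and columns of $E$, and over an $x$-grid of mesh $p^{-2}$. Lipschitz continuity extends the bound to all $|x|\le3$.

Put $\Gamma=E^\top GE$ and $X=E^\top(w-\mathcal S)^{-1}E$. The resolvent identity gives
$$X=(\Gamma^{-1}-\Theta)^{-1},\qquad(w-\mathcal S)^{-1}E=GE\,\Gamma^{-1}X.$$
We have $|g|\ge c$, $\|X\|\le1/\eta$ and $\mathrm{Im}(1/g)\ge\eta$. So, for every row index $i$ of $S_I$,
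$$\|X-(1/g-\Theta)^{-1}\|+\|e_i^\top(w-\mathcal S)^{-1}E\|\le C\rho\eta^{-7}.\tag{8}$$

By Stieltjes inversion, $1/(1/g-\theta)$ is the transform of the probability measure
$$\mathfrak m_\theta(dy)=\frac{\sqrt{(4-y^2)_+}}{2\pi\,[(1-\theta)^2+\theta(2-y)]}\,dy+(1-\theta^{-2})_+\,\delta_{\theta+1/\theta}(dy).$$
The cutoff is even, and
$$\psi_{a,\eta}(y)=1+\frac1\pi\,\mathrm{Im}\int_{-a}^a\frac{dx}{x+\mathrm i\eta-y}.$$
The matrix $K^a=\psi_{a,\eta}((S_IS_I^\top)^{1/2})$ is the upper left block of $\psi_{a,\eta}(\mathcal S)$. Integrating (8) therefore gives, for $0<a\le3$,
$$u^\top K^au\ge\min_k\int\psi_{a,\eta}\,d\mathfrak m_{\theta_k}-C\rho^{1/5},\qquad\|K^au\|_\infty\le C\rho^{1/5}.$$
We also use that $\psi_{a,\eta}(y)\ge1/2$ for $|y|\ge a$, and that $\psi_{a,\eta}(y)\le\eta/(a-|y|)$ for $|y|<a$.

For (i), take $a=2+s^2/2$. If $\theta\ge1+s$, the atom lies beyond $a$ and has mass at least $s/2$. The integral is then at least $s/4$. By (5), all but the top $r$ singular values of $S_I$ are at most $2+s^2/4$. There the cutoff is at most $4s^2\le s/25$. This proves (i).

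For (ii), take $a=2-s^2$. If $\theta\ge1+s$, use the atom again. If $|\theta-1|\le s$, the bracket in the density is at most $3s^2$ on $[a,2]$, so this interval has mass at least $cs$.

It remains to bound the trace. Interlacing gives $\mathrm{tr}\,K\le\mathrm{tr}\,\psi_{a,\eta}(H)+4r$. By Lemma B.1, each diagonal entry of $\psi_{a,\eta}(H)$ is within $C\rho\eta^{-5}$ of the semicircle integral of $\psi_{a,\eta}$. That integral is $O(s^3+\eta\log(1/s))=O(s^3)$. ∎

## C Proof of Statistical Guarantees

Fix a set $J^*$ containing one anchor per meta-state. Let $\phi_j$ be $\phi_j'$ or $\phi_j''$, and let $f$ be independent of it. Bernstein's inequality gives, with probability $1-p^{-C'}$ for any fixed $C'$,
$$|\langle f,\phi_j-\tilde Az_j\rangle|\le C\big(\zeta\|f\|_2+\zeta^2\sqrt p\,\|f\|_\infty\big).\tag{9}$$

### C.1 Quality of the Features

**Lemma C.1.** *With probability $0.99-o(1)$, the following holds for every $I\supseteq J^*$. One of the subspaces $F$ in Step 3 has $\|\Pi_Fu\|^2\ge c\bar q$ for all unit $u\in\mathcal L$, where $\Pi_F$ is the orthogonal projection on $F$.*

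*Proof.* Let $\Xi=[\phi'_l]_{l\in J^*}-\tilde A$. Its entries are independent and centered, with variance $O(1/N)$. It is independent of $K_I$.

Write $u=\tilde Ah$, so that $\|h\|\le C$. Let $0\preceq K\preceq\mathrm{Id}$, and let $F$ be spanned by the vectors $K\phi_l'$ with $l\in J^*$. Then $F$ contains $Ku+K\Xi h$. Consequently,
$$\|\Pi_Fu\|\ge\frac{u^\top Ku-C\|\tilde A^\top K\Xi\|}{(u^\top Ku)^{1/2}+C\|K\Xi\|}.\tag{10}$$

By (3), $q\le t$ always, and $q\le4\mu/t$ when $\lambda-1<t/2$. Fix a small constant $c_0\le1/100$.

*Case 1: either $\mu\ge c_0$, or both $\lambda-1<t/2$ and $t\ge c_0$.* Here $\bar q\le C\min\{\mu,1\}$. Take $K=\mathrm{Id}$. By (9), $\|\tilde A^\top\Xi\|\le C\zeta$. By Markov's inequality, $\|\Xi\|^2\le C/\mu$ with probability $0.99$, and this event does not depend on $I$. Now use (10).

*Case 2: $\mu<c_0$ and $\lambda-1\ge t/2$.* Put $\bar t=\min\{t,1\}$. We have $\mu\le\sqrt{c_0}\,\bar t$ and $\rho\ll\bar t$. So (4) gives $\sigma_r(M_I)\ge1+\bar t/100$. Apply Lemma B.2(i).

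*Case 3: $\mu<c_0$, $\lambda-1<t/2$ and $t<c_0$.* Since $\mu\le t^2/4$, (4) gives $\sigma_r(M_I)\ge1-t$. Lemma B.2(ii) applies to $K=K_I$ with $s=t$.

Each column of $K\Xi$ has expected squared norm at most $C\,\mathrm{tr}(K)/N\le Ct^3/\mu$. Truncate the counts at $B$ and apply (T2). With probability $1-p^{-C'}$, the column's norm exceeds its mean by at most $CB\sqrt{p\log p}/N\le C\rho/\sqrt\mu$. Thus $\|K\Xi\|\le C\sqrt{t^3/\mu}$ for all $I$.

Since $\varepsilon$ is small, $\zeta^2\le\mu/t$. Equivalently, $\zeta^4p\le(\log p)/t$. As $t\ge\zeta$, this also gives $\rho\le(\log p/p)^{1/10}$. By (9),
$$\|\tilde A^\top K\Xi\|\le C\big(\zeta+\rho^{1/5}\sqrt{(\log p)/t}\big)=o(t).$$
Now (10) yields
$$\|\Pi_Fu\|\ge\frac{ct}{\sqrt t+\sqrt{t^3/\mu}}\ge c\sqrt{\mu/t}\ge c\sqrt q.\qquad∎$$

### C.2 Vertex Hunting and the Upper Bounds

The thresholding in Step 3 removes $\ell_1$ mass at most $\zeta\sqrt p$ from a unit vector. It therefore changes $\langle f,\tilde Ah\rangle$ by at most $C\zeta\|h\|_1$. Since $\zeta\ll\sqrt{\bar q}$, Lemma C.1 gives
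$$\max_{f\in\mathcal F_I}|\langle f,\tilde Ah\rangle|\ge c\sqrt{\bar q}\,\|h\|_1\qquad(I\supseteq J^*,\ h\in\mathbb R^r).\tag{11}$$

For $j\in I$, the family $\mathcal F_I$ is independent of $\phi_j''$. By (9), with high probability $|\langle f,\phi_j''-\tilde Az_j\rangle|\le C\zeta$ for all $I$, $j\in I$ and $f\in\mathcal F_I$.

The true anchors and weights therefore have objective value $O(\zeta)$ in Step 4, and so does the minimizer. Applying (11) with $I=J^*\cup\{j,j_1,\dots,j_r\}$ gives
$$\Big\|z_j-\sum_k\hat z_j(k)z_{j_k}\Big\|_1\le C\varepsilon\quad\text{for all }j.$$

Take $j$ to be an anchor of $l$. Since $\|e_l-z\|_1=2(1-z(l))$ for probability vectors $z$, some $z_{j_k}$ lies within $C\varepsilon$ of $e_l$. Distinct $l$ give distinct $k$. After relabeling, we conclude that
$$\max_j\|\hat z_j-z_j\|_1\le2C\varepsilon.$$

The anchor set is thus recovered whenever the gap is at least $\delta>2C\varepsilon$. By (2), Lemma A.1 and $\nu_k\ge c$, the loss of $\hat V$ is $O(\varepsilon)$. Hence $R_A,R_V\le C\varepsilon$.

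## D Proof of Lower Bounds

Both $R_A$ and $R_V$ are nonincreasing in $n$. We may therefore assume that $\zeta$ is below a small constant: the bound $c\zeta$ proved in Section D.5 then gives a constant lower bound for all smaller $n$.

### D.1 The Hard Instances

Let $e_1,\dots,e_{r-2},e_*$ be the standard basis of $\mathbb R^{r-1}$. Consider the simplex with vertices
$$v_1=e_1,\qquad v_2=e_1-e_*,\qquad v_k=e_{k-1}\ \ (3\le k<r),\qquad v_r=-\sum_{k<r}v_k .$$
Its centroid is the origin. Fix $\Delta\in(0,1/4]$ and $\alpha$ with $\max\{C\zeta,cp^{-1/4}\}\le\alpha\le1/4$. Put
$$\kappa=\frac1{8r},\qquad m=\Big\lfloor\frac{\alpha p}{r^2}\Big\rfloor,\qquad h^2=\frac\beta{\kappa^2(1-2\alpha)} .$$
We require $h^2\le m/p$, which implies $h\le1/(2r)$. Assign a point $b_j$ to each state:

- For each $l\le r-2$, put $m$ states at $e_l$ and $(r-1)m$ states at $-e_l/(r-1)$. The states at $e_1$ are the *decoys*.
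- Put one state at $v_2$ and one at $v_r$.
- Put each remaining state at $h\chi_je_*$. There are at least $(1-\alpha)p$ of these *carriers*.

Let $a_i=\kappa(x_i,\omega_i)$, where $x_i$ cycles through $\{\pm1\}^{r-2}$. The *signs* $\omega_i$ and $\chi_j$ are independent and uniform on $\{\pm1\}$. Define
$$\Lambda_{ij}=1+\langle a_i,b_j\rangle\in[7/8,9/8],\qquad Q_{ij}=\Lambda_{ij}\Big/\sum_l\Lambda_{lj}.$$
Let $\pi$ be the probability vector with $Q\pi=\pi$, and put $P_{ij}=Q_{ij}\pi_j/\pi_i$.

This is the null model. In the alternative, one uniformly chosen decoy moves to $v_1+\Delta e_*$, which becomes the first vertex. The other decoys now lie on an edge, with weight $\Delta/(1+\Delta)$ on $v_2$.

**Lemma D.1.** *With high probability over the signs, all these chains belong to $\mathcal M(\beta)$ and have gap at least $\Delta/2$.*

*Proof.* Write $\approx$ for equality up to a factor $1+O(p^{-1/3})$. With high probability, the mean of the $\chi_j$ is $O(p^{-1/3})$, and the vectors $(1,x_i,\omega_i)$ have second moment matrix $\mathrm{Id}+O(p^{-1/3})$. All row and column sums of $\Lambda$ are then $\approx p$.

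Let $\upsilon$ be the uniform law. We have $\pi-\upsilon=Q(\pi-\upsilon)+(Q\upsilon-\upsilon)$. The entries of $Q$ lie in $[1/(2p),2/p]$, so $Q$ contracts zero-sum vectors by $1/2$ in $\ell_1$. This gives $\|\pi-\upsilon\|_1=O(p^{-1/3})$, and then $\pi_j\approx1/p$. Hence (B) holds and $\tau_*=1$.

We have $Q_j=Az_j$, where $A_{ik}\propto1+\langle a_i,v_k\rangle$ and $z_j(k)$ is $\approx$ the $k$th barycentric coordinate of $b_j$. Define $U,V$ through (2), with $\nu=\sum_j\pi_jz_j$. Every vertex is occupied, so (A) holds.

The carriers give $\nu_k\ge1/(4r)$. Affine independence of the vertices gives $\sigma_r(A)\ge c(r)/\sqrt p$. Together these imply (C). Apart from anchors and decoys, all states have barycentric coordinates at most $2/3$. So the gap is at least $\Delta/2$.

Finally, $\sigma_r(\Lambda/p)^2$ is at least the product of the smallest eigenvalues of the second moment matrices of $(1,a_i)$ and $(1,b_j)$. The first family of states contributes at least $m/p$ in the directions $e_1,\dots,e_{r-2}$, even with one decoy removed. The carriers cover the constant direction and $e_*$. Hence
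$$\beta(P)\ge(1-O(p^{-1/3}))\,\kappa^2\min\{m/p,(1-\alpha)h^2\}\ge\beta.\qquad∎$$

These chains also satisfy the remaining conditions of [1]. Condition (b) is automatic for fixed $r$. Condition (d) follows from $\|\Lambda-\mathbf{11}^\top\|\le p/8$. Condition (e) holds because all entries of $U$ are of order one and each column of $V^\top V$ sums to order $1/p$.

### D.2 Reduction to Poisson Counts

Give the statistician independent counts $Y_{ij}\sim\mathrm{Poi}(\mu'\Lambda_{ij})$, where $\mu'=(1+\alpha)\mu$. In random order, column $j$ is a list of independent draws from $Q_j$. With high probability, every list has length at least $(1+\alpha/2)N$.

Start from a uniform state and use these lists to simulate the reversed chain. By Lemma A.1, with high probability no list runs out. The simulated trajectory is within $o(1)$ of the true one in total variation. It therefore suffices to prove lower bounds given $Y$.

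**Lemma D.2.** *Let $T$ be side information, and let $\theta$ be random with $|\theta_l|\le\gamma_l<1$. Given $(\theta,T)$, let $Z_l\sim\mathrm{Poi}(\mu_l(1+\theta_l))$ be independent, where the $\mu_l$ are deterministic. Then*
$$\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(Z\mid T)\,\Big\|\,\bigotimes_l\mathrm{Poi}(\mu_l)\Big)\le\sum_l\frac{\mu_l}{2(1-\gamma_l)}\,\mathbb E\big[\mathbb E[\theta_l\mid Z,T]^2\big].$$

*Proof.* Embed $Z$ as the time-one value of Poisson processes $Z(s)$. The likelihood ratio at time $s$ is
$$L_s(y)=\mathbb E\Big[\prod_l(1+\theta_l)^{y_l}e^{-s\mu_l\theta_l}\,\Big|\,T\Big].$$
Put $\hat\theta_l=\mathbb E[\theta_l\mid Z(s),T]$. At $y=Z(s)$, we have $\partial_s\log L_s=-\sum_l\mu_l\hat\theta_l$ and $L_s(y+e_l)/L_s(y)=1+\hat\theta_l$. Therefore
$$\frac d{ds}\mathbb E\log L_s(Z(s))=\sum_l\mu_l\,\mathbb E\big[(1+\hat\theta_l)\log(1+\hat\theta_l)-\hat\theta_l\big]\le\sum_l\frac{\mu_l\,\mathbb E\hat\theta_l^2}{2(1-\gamma_l)}.$$
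Since $Z(s)$ is a thinning of $Z$, the quantity $\mathbb E\hat\theta_l^2$ is largest at $s=1$. Integrate over $s$. ∎

### D.3 An Information Recursion

The next lemma shows where the equation for $q$ comes from.

**Lemma D.3.** *Suppose $q\le1$, $t\ge C\zeta$ and $\alpha=ct$, with $c$ small and $C$ large. Under the alternative with any fixed moved decoy, $\mathbb E\big[\mathbb E[\omega_i\mid Y]^2\big]\le C_0q$ for every $i$.*

*Proof.* By (3), $\lambda\le2$, $t\le3$ and $q\ge\mu/3$. Put $\gamma=\kappa h\le2/\sqrt N$ and
$$\lambda'=\frac{p\mu'\gamma^2}{1-\gamma}=\frac{(1+\alpha)\lambda}{(1-2\alpha)(1-\gamma)}\le\lambda+\frac t4 .$$
Let $q_k$ be the maximum of $\mathbb E[\mathbb E[\xi\mid Y,\Sigma]^2]$ over all signs $\xi$ and all sets $\Sigma$ of at most $k$ other signs. We bound the mutual information $\mathrm I(\xi;Y,\Sigma)$ from both sides.

A sign with mean $y$ has relative entropy at least $y^2/2+y^4/12$ from a fair sign. For a maximizing pair $(\xi,\Sigma)$, Jensen's inequality gives
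$$2\,\mathrm I(\xi;Y,\Sigma)\ge q_k+q_k^2/6.$$

Let $Z$ be the row or column of $Y$ governed by $\xi$, and let $Y^-$ be the rest of $Y$. The pair $(Y^-,\Sigma)$ is independent of $\xi$. So, for any fixed law $R$,
$$\mathrm I(\xi;Y,\Sigma)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid\xi,Y^-,\Sigma)\,\|\,R\big).$$
Choose $R$ to be the product Poisson law obtained by deleting the $e_*$ term from $\Lambda$, and apply Lemma D.2.

An entry in a carrier column has base intensity $\mu'$ and $\theta=\gamma\omega_i\chi_j$. Its posterior mean has second moment at most $\gamma^2q_{k+1}$, unless its other sign lies in $\Sigma$. The latter happens for at most $k$ entries, and for these the second moment is $\gamma^2$.

Outside the carrier columns, at most three entries have $\theta\ne0$. They belong to the states at $v_2$ and $v_r$ and to the moved decoy. Each contributes $O(\mu)$.

For $k\le N$ we have $k/p\le\mu$, so
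$$q_k+q_k^2/6\le\lambda'(q_{k+1}+k/p)+C\mu\le(\lambda+t/4)\,q_{k+1}+C'\mu.\tag{12}$$

Suppose that $q_k\ge C_0q$, where $C_0=\max\{9,2C'\}$. By (3),
$$1+\frac{q_k}6-\frac{C'\mu}{q_k}\ge1+\frac{3q}2-\frac\mu{2q}=\lambda+\frac t2 .$$
Then (12) gives $q_{k+1}\ge(1+t/12)q_k$. If $q_0\ge C_0q$, this growth continues for $\lfloor N\rfloor$ steps. Since $Nt\ge C\log p$ and $q\ge1/(3p)$, it contradicts $q_k\le1$. ∎

### D.4 Hiding the Anchor

Let $\mathbb P_0$ be the null law of $Y$, averaged over the signs. Let $\mathbb P_j$ be the corresponding law when decoy $j$ moves. Suppose that $\mathbb E[\mathbb E[\omega_i\mid Y]^2]\le\vartheta$ for all $i$ under $\mathbb P_j$.

Let $T$ denote the non-decoy columns. They have the same law under $\mathbb P_0$ and $\mathbb P_j$, and the unmoved decoy columns are independent of everything else. Lemma D.2, applied to column $j$, gives
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le CN\Delta^2\vartheta.$$
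Choose $\Delta=c\min\{1,\zeta/\sqrt\vartheta\}$. Since $m\ge\sqrt p$, the divergence is then at most $(\log m)/20$.

Under $\mathbb P_0$ and given $T$, the ratios $L_j=d\mathbb P_j/d\mathbb P_0$ are independent and identically distributed with mean one. The variables $L_j\mathbf 1\{L_j\le\sqrt m\}$ have conditional variance at most $\sqrt m$. Also $\mathbb E_j(\log L_j)_+\le\mathrm{KL}(\mathbb P_j\|\mathbb P_0)+1$. Hence
$$\mathrm{TV}\Big(\mathbb P_0,\frac1m\sum_j\mathbb P_j\Big)\le\mathbb P_j(L_j>\sqrt m)+m^{-1/4}\le\frac1{10}+o(1).$$
No test can therefore have both error probabilities at most $1/4+o(1)$.

All $m$ decoys are anchors under the null, and only one is an anchor under the alternative. Exact recovery would give such a test, so $R_A\ge\Delta/2$.

Next consider the second largest of the $r$ masses $\sum_{j\text{ decoy}}V_{jk}$. It is zero under the null and at least $c\alpha\Delta$ under the alternative. It is invariant under relabeling and $r$-Lipschitz for our loss. So $R_V\ge c\alpha\Delta$.

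### D.5 Proof of Theorems 1 and 2

First take $\alpha=1/4$ and the trivial bound $\vartheta=1$. The requirement $h^2\le m/p$ follows from $\beta\le1/(640r^4)$. We obtain $R_A,R_V\ge c\zeta$. This is the required lower bound when $q\ge1$.

Now let $q\le1$ and $t\ge C\zeta$, and take $\alpha=ct$. This choice is admissible: $t^2\ge2C\zeta\sqrt\mu\ge p^{-1/2}$, and $h^2=O(1/N)=o(\alpha)$. Lemma D.3 allows $\vartheta=C_0q$. Therefore
$$R_A\ge c\,\varepsilon,\qquad R_V\ge c\,t\,\varepsilon.$$
Together with Appendix C, this proves Theorem 2.

For Theorem 1, $|\lambda-1|\ge\epsilon$ gives $t\ge\epsilon$. If $\zeta$ exceeds a small constant depending on $\epsilon$, then $R_V\asymp1$. Otherwise all the preceding bounds apply, and $R_V\asymp\varepsilon$. By (3), $\bar q\asymp\min\{\mu,1\}$ when $\lambda\le1-\epsilon$, and $\bar q\asymp1$ when $\lambda\ge1+\epsilon$. ∎

## References

[1] Y. Duan, Z. T. Ke, M. Wang. State aggregation learning from Markov transition data. NeurIPS, 2019. arXiv:1811.02619.

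[2] A. Zhang, M. Wang. Spectral state compression of Markov processes. arXiv:1802.02920.

[3] S. Stojanovic, Y. Jedra, A. Proutiere. Spectral entry-wise matrix estimation for low-rank reinforcement learning. arXiv:2310.06793.

[4] Z. T. Ke, J. Wang. Entry-wise eigenvector analysis and improved rates for topic modeling on short documents. arXiv:2405.17806.

[5] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.

[6] S. Arora, R. Ge, A. Moitra. Learning topic models: going beyond SVD. FOCS, 2012.

[7] Y. Polyanskiy, Y. Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.

[8] E. Abbe, E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227.

[9] R. Atar, T. Weissman. Mutual information, relative entropy, and estimation in the Poisson channel. *IEEE Trans. Inform. Theory*, 2012.

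[10] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.

[11] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[12] F. Benaych-Georges, C. Bordenave, A. Knowles. Spectral radii of sparse random matrices. arXiv:1704.02945.

[13] A. Khorunzhy, B. Khoruzhenko, L. Pastur. Asymptotic properties of large random matrices with independent entries. *J. Math. Phys.*, 1996.
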